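# On the Separate Roles of Entanglement and Storage in Quantum Channel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancilla qubits help a learner in two ways: they can be entangled with the probe, and they can store quantum data between queries. We separate these uses for the task of learning all eigenvalues of weight at most $w$ of an $n$-qubit Pauli channel. Every probe has Schmidt rank at most $2^k$, and adaptivity and concatenation are unrestricted. With unlimited storage, we determine the exact exponent of the sample complexity. It is smaller than the exponent achieved with $k$ Bell pairs precisely when $w/n<1/2+k/(4n)$. Storage therefore gives an exponential advantage at fixed entanglement. We then prove that, at high precision, $q$ ancilla qubits improve on Bell pairs by a factor of at most $q$, up to polynomial factors in $n$ and logarithms. In that regime concatenation cannot lower the exponent of a learner with $k$ ancilla qubits, and the optimal exponent requires exponentially many qubits.

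## I. Introduction

Pauli channel learning is a standard example of exponential quantum advantage. With $n$ ancilla qubits, $O(n)$ queries estimate every eigenvalue to constant accuracy [2]. Without entanglement, $\Omega(2^n)$ queries are needed [3,4].

Kim and Oh [1] asked which resource is responsible. They showed that probes of small entanglement entropy suffice, whereas a small ancilla forces exponential cost even for eigenvalues of bounded weight $w$. They left open the true trade-off between $w$ and the number $k$ of ancilla qubits, as well as the effect of concatenating queries.

Their comparison also leaves a basic ambiguity. Entropy is an average, and it can be made small by using an entangled probe only rarely. Limiting the ancilla to $k$ qubits imposes two further restrictions at once: it caps the Schmidt rank of each probe, and it caps the storage between queries. To tell these apart, one must fix the Schmidt rank and vary the storage.

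Several results bear on this question. Chen and Gong [4] proved an $\Omega(2^{(n-k)/3})$ bound for concatenating learners when $w=n$. Kang, Jeon and Oh [5] bounded the cost of the same task through the conditional min-entropy of the probe. The closest work is that of Tao and Shen [6] on low-weight observables of *states*. Their noisy Hausdorff–Young inequality implies the inequality conjectured in Sec. S3 E of [1], which controls learners that measure after every query. For persistent memory they obtain a weaker bound, and they show that Hamming balls obstruct its improvement by their method.

We show that, for channels, this obstruction is attained by an actual learning scheme. The scheme beats Bell pairs exponentially, and its exponent is optimal among all schemes with the same Schmidt rank. We also give a lower-bound method that passes the obstruction at high precision when the storage is subexponential.

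## II. Results

### A. Pauli channel learning setup

Label Pauli strings $P_a$ by $a\in\mathbb Z_2^{2n}$, and let $|a|$ be the weight. Put $\chi_e(a)=1$ if $P_e$ and $P_a$ commute, and $\chi_e(a)=-1$ otherwise. Each query to a Pauli channel applies an independent random error $P_a$. The eigenvalues are $\lambda(e)=\mathbb E\,\chi_e(a)$.

Throughout, $0\le k\le n$, $1\le w\le n$, $0<\varepsilon\le1/6$ and $0<\delta\le1/3$. The symbol $\log$ has base two. We write
$$E=\{e:1\le|e|\le w\},\qquad V=|E|,\qquad L_u=3^u\binom nu .$$

**Definition 1.** The $(\varepsilon,\delta,w)$-learning task [1] is to estimate all $\lambda(e)$ with $e\in E$ to error $\varepsilon$, with probability at least $1-\delta$, for every Pauli channel. The number of queries is $N$.

**Definition 2.** A scheme holds the $n$ system qubits, $q$ ancilla qubits and an unlimited classical record. It starts in a pure state. Before the first query and after each query, it applies a finite instrument to all $n+q$ qubits, chosen according to the record. The outcomes $o_0,\dots,o_N$ are recorded, and each has a single Kraus operator. The state is thus pure once the record and the errors are fixed.

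We call this a *$(k,q)$-scheme* if the state entering a query always has Schmidt rank at most $2^k$ between ancilla and system. It has *depth $r$* if the queries form consecutive rounds of length at most $r$, and the record at the start of a round determines its length and its initial state.

Recording Kraus indices only helps a learner. Hence every adaptive, concatenating protocol with $k$ ancilla qubits refines to a $(k,k)$-scheme. The model of [1] is the case of depth one.

Two quantities govern the results:
$$\Sigma_{\rm Bell}=\min_{0<x\le1}\frac{(1+3x)^k(1+x)^{n-k}}{x^{w}},\qquad 
\Sigma_{\rm col}=\min_{\substack{0<x\le1\\1\le p\le2}}\frac{2^{(2/p-1)k}\,g_p(x)^n}{x^{w}},\tag{1}$$
where
$$g_p(x)=\max_{\substack{a,b\ge0\\a^p+b^p=1}}\big[(1+x)(a^2+b^2)+4xab\big].\tag{2}$$
Put $N_{\rm Bell}=V/\Sigma_{\rm Bell}$ and $N_{\rm col}=V/\Sigma_{\rm col}$. The subscripts refer to Bell pairs and to collective measurements.

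### B. Learning with restricted entanglement

We first limit only the Schmidt rank.

**Theorem 1.** (a) For every $q$, a $(k,q)$-scheme that accomplishes the task satisfies
$$N\ge \frac{N_{\rm col}\ln(1/\delta)}{108\,\varepsilon^2}.$$

Now let $n\to\infty$ with $k/n\to R\in(0,1)$ and $w/n\to\omega\in(0,1]$.

(b) Some $(k,q)$-scheme with non-adaptive probes and $q=O(nN)$ accomplishes the task with
$$N\le 2^{o(n)}N_{\rm col}\,\varepsilon^{-2}\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta},$$
where the $o(n)$ term is independent of $\varepsilon$ and $\delta$.

(c) We have $N_{\rm Bell}/N_{\rm col}=2^{\Delta n+o(n)}$, where $\Delta>0$ if $\omega<\frac12+\frac R4$ and $\Delta=0$ otherwise.

Below this threshold, Bell pairs are an exponentially suboptimal use of a given Schmidt rank. Above it, neither storage nor concatenation changes the exponent.

*Proof Sketch.* (See Supplemental Material (SM) Sec. S2.) Joint convexity bounds the relative entropy gained in a query by a quantity linear in $\operatorname{Tr}(AP_eAP_e)$, where $A^2$ is the system marginal of the probe. A norm inequality sums this over $e$. For the upper bound, we entangle the ancilla with a span of computational basis states, store the outputs, and apply shadow tomography [7]. Hamming spheres show that the norm inequality is attained in exponent, as they do in classical small-set expansion [10].

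### C. Learning with restricted storage

The scheme of Theorem 1 stores all its outputs. The next theorem limits what less storage can do.

**Theorem 2.** Suppose that a $(k,q)$-scheme accomplishes the task.

(a) Whatever its depth, for an absolute constant $c>0$,
$$N\log^2(2N)\ \ge\ \frac{c}{n(n+q)\,\varepsilon^2}\,\min\Big\{N_{\rm Bell},\ \frac1{n^3\varepsilon^2}\Big\}.$$

(b) If it has depth $r$, then
$$N\ge\frac{N_{\rm Bell}\ln(1/\delta)}{54\,r\exp(12r\varepsilon)\,\varepsilon^2}.$$

Part (a) is the main lower bound. The depth-one case of (b), at constant $\delta$, also follows by combining [1] and [6].

*Proof Sketch.* (See SM Sec. S3.) Given the record and all other errors, each error is distributed essentially as the Pauli spectrum of an operator of rank at most $2^k$. We prove a sharp second-moment inequality for such spectra. It shows that a small amount of new information about an error can move its posterior Fourier coefficients only slightly. We then split time dyadically. At most $n+q$ bits of information cross the midpoint of each interval, and intervals of equal length contribute orthogonally to the score.

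Bell pairs attain these bounds.

**Theorem 3.** A non-adaptive stabilizer scheme with $k$ ancilla qubits and depth one accomplishes the task with
$$N=O\big(nN_{\rm Bell}\,\varepsilon^{-2}(n+\log\delta^{-1})\big).$$

*Proof Sketch.* (See SM Sec. S4.) For $w\le n/2+k/4$ we use the covering of [1] and evaluate its covering power sharply. The estimate in Sec. S5 C of [1] replaces that sum by a single term, which is generally not the largest. For larger $w$ we add a block of mutually unbiased bases.

**Corollary 1.** Fix $\delta=1/3$.

(a) Suppose that $2^{-\mathrm{poly}(n)}\le\varepsilon\le(n^3N_{\rm Bell})^{-1/2}$. For $k\le q\le\mathrm{poly}(n)$, the optimal sample complexity is $N_{\rm Bell}/\varepsilon^2$ up to polynomial factors in $n$. In the setting of Theorem 1(c) with $\Delta>0$, reaching $2^{o(n)}N_{\rm col}/\varepsilon^2$ is possible and requires $q\ge2^{\Delta n-o(n)}$.

(b) For fixed $\varepsilon$ and any $q\ge k$, polynomially many queries suffice if and only if $w(n-k)=O(n\log n)$.

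## III. Discussion

Schmidt rank and storage play different roles. The Schmidt rank alone decides whether learning takes polynomially many queries. Storage changes the exponent in the low-weight regime. At high precision, however, an exponential gain from storage costs exponentially many qubits. In that regime the exponential value of ancilla qubits observed in [1] comes from the Schmidt rank that they permit.

One case remains open. For $w<n/2+k/4$, unbounded depth and constant $\varepsilon$, we only place the cost of a $k$-ancilla learner between $N_{\rm col}$ and $N_{\rm Bell}$, up to polynomial factors. We expect $N_{\rm Bell}$ to be correct, but do not prove it. We also make no claim that the collective measurement in Theorem 1 is computationally efficient.

---

# Supplemental Material

## S1. Preliminary

### A. Two norm inequalities

Schatten norms are unnormalized. For $A=\sum_aA_aP_a$ and $B=\sum_aB_aP_a$, put
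$$[A,B]_e=\operatorname{Tr}(P_eAP_eB^\dagger)=2^n\sum_a\chi_e(a)A_a\overline{B_a}.$$
A singular value decomposition $A=\sum_is_i|u_i\rangle\langle v_i|$ gives $[A,A]_e=\sum_{i,j}s_is_j\langle u_j|P_e|u_i\rangle\langle v_i|P_e|v_j\rangle$. Hence
$$\big|[A,A]_e\big|\le\tfrac12\big[|A|,|A|\big]_e+\tfrac12\big[|A^\dagger|,|A^\dagger|\big]_e.\tag{S1}$$

Let $A^{ij}$ be the blocks of $A$ with respect to the first qubit. King's inequality [8, Theorem 1] states that, for $A\ge0$ and $1\le p\le2$,
$$\alpha:=\big(\|A^{ij}\|_p\big)_{i,j\in\{0,1\}}\ \text{ satisfies }\ \alpha\ge0,\quad\|\alpha\|_p\le\|A\|_p.\tag{S2}$$

For $0<x\le1$, define the positive semidefinite quadratic form
$$\Phi_x(A)=\sum_ex^{|e|}[A,A]_e=2^n\sum_a(1+3x)^{n-|a|}(1-x)^{|a|}|A_a|^2 .$$
The first lemma is a form of King's multiplicativity theorem [9].

**Lemma S1.** For $1\le p\le2$ and every $A$, we have $\Phi_x(A)\le g_p(x)^n\|A\|_p^2$.

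*Proof.* We use induction from the trivial case $n=0$. By (S1) we may take $A\ge0$. Summing over the first Pauli factor gives
$$\Phi_x(A)=(1-x)\sum_{i,j}\Phi_x(A^{ij})+2x\,\Phi_x(A^{00}+A^{11}).$$
This is at most $g_p(x)^{n-1}[(1-x)\operatorname{Tr}\alpha^2+2x(\operatorname{Tr}\alpha)^2]$. If $\alpha$ has eigenvalues $a,b$, the bracket equals $(1+x)(a^2+b^2)+4xab\le g_p(x)\|\alpha\|_p^2$. Now apply (S2). ∎

The second lemma is new. Tao and Shen [6] treat $B=A$, also by means of (S1) and (S2). Theorem 2(a) needs a second operator of arbitrary rank.

**Lemma S2.** Let $0<x\le1$, and define $p\in[1,2)$ by $2^{2/p-1}=\frac{1+3x}{1+x}$. For all $A$ and $B$,
$$\sum_ex^{|e|}\big|[A,B]_e\big|^2\le(1+x)^n\|A\|_p^2\|B\|_2^2.\tag{S3}$$

*Proof.* **Reduction to $A\ge0$.** The maximum of the left side over $\|B\|_2=1$ is the operator norm of the Gram matrix of the vectors $x^{|e|/2}P_eAP_e$. Its entries are $x^{(|e|+|e'|)/2}[A,A]_{e+e'}$. By (S1), it is entrywise dominated in modulus by the average of the Gram matrices for $|A|$ and $|A^\dagger|$. Its norm is therefore at most the average of their norms.

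**One qubit.** The left side equals
$$16x\sum_a|A_aB_a|^2+4(1-x)\Big|\sum_aA_a\overline{B_a}\Big|^2 .$$
Replace $A\ge0$ by $A_0I+(\sum_{a\ne0}A_a^2)^{1/2}Z$, and $B$ by $|B_0|I+(\sum_{a\ne0}|B_a|^2)^{1/2}Z$. This preserves the right side and does not decrease the left side. We may thus take $A=\operatorname{diag}(a,b)$ with $a^p+b^p=1$, and $B=\operatorname{diag}(u,v)$ real.

Put $\gamma=2/p-1$ and $\kappa=2x/(1+x)=2^\gamma-1$, so that $\kappa\le\gamma\le1$. We must show that
$$(au+bv)^2+\kappa(av+bu)^2\le u^2+v^2 .$$
Let $S=a^2+b^2\le1$. The form on the left has trace $(1+\kappa)S\le2$ and determinant $\kappa(S^2-4a^2b^2)$. Its eigenvalues are at most one provided that
$$(1-S)(1-\kappa S)\ge4\kappa a^2b^2.\tag{S4}$$

Write $a^p,b^p=(1\pm z)/2$ and $y=1-z^2$. Then
$$4a^2b^2=\frac{y^{1+\gamma}}{(1+\kappa)^2},\qquad S=2^{-\gamma}\sum_{j\ge0}\binom{1+\gamma}{2j}z^{2j}.$$
The coefficients of this series are nonnegative, so $S$ is convex in $z^2$ and lies below its chord. This gives $1-S\ge\kappa y/(1+\kappa)$. Consequently
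$$1-\kappa S\ge\frac{1-\kappa^2(1-y)}{1+\kappa}\ge\frac{1-\gamma(1-y)}{1+\kappa}\ge\frac{y^\gamma}{1+\kappa}.$$
Multiplying the two bounds proves (S4).

**Induction.** Let $A\ge0$. Regard the following as vectors indexed by $(n-1)$-qubit strings, with weights $x^{|e|}$:
$$\begin{aligned}U&=[A^{00},B^{00}]+[A^{11},B^{11}],&U'&=[A^{01},B^{01}]+[A^{10},B^{10}],\\
W&=[A^{11},B^{00}]+[A^{00},B^{11}],&W'&=[A^{10},B^{01}]+[A^{01},B^{10}].\end{aligned}$$
A first Pauli factor $I,Z,X,Y$ gives $U+U'$, $U-U'$, $W+W'$, $W-W'$, respectively. The left side of (S3) is therefore
$$(1+x)(\|U\|^2+\|U'\|^2)+2(1-x)\operatorname{Re}\langle U,U'\rangle+2x(\|W\|^2+\|W'\|^2).$$
All coefficients are nonnegative. Apply Cauchy–Schwarz, the triangle inequality and the induction hypothesis. The result is at most $(1+x)^{n-1}$ times the one-qubit left side for the matrices $\alpha$ and $\beta=(\|B^{ij}\|_2)$. Since $\|\beta\|_2=\|B\|_2$, the one-qubit case and (S2) finish the proof. ∎

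If $\operatorname{rank}A\le2^k$ and $\|A\|_2=1$, then $\|A\|_p^2\le2^{(2/p-1)k}$. Also $x^{|e|-w}\ge1$ on $E$, and $[A,A]_e\ge0$ when $A\ge0$. The two lemmas thus give
$$\sum_{e\in E}[A,A]_e\le\Sigma_{\rm col}\quad(A\ge0),\qquad\sum_{e\in E}\big|[A,B]_e\big|^2\le\Sigma_{\rm Bell}\|B\|_2^2.\tag{S5}$$

### B. Posterior distribution of an error

Call $\mu$ a *$k$-spectrum* if it is a mixture of distributions $a\mapsto2^n|A_a|^2$ with $\operatorname{rank}A\le2^k$ and $\|A\|_2=1$. Replacing $A$ by $P_bA$ shows that translates of $k$-spectra are $k$-spectra.

**Lemma S3.** For every $k$-spectrum $\mu$, every $v\in\mathbb R^E$ and every real function $h$,
$$\mathbb E_\mu\Big(\sum_{e\in E}v_e\chi_e\Big)^2\le\Sigma_{\rm Bell}\|v\|^2,\qquad\sum_{e\in E}(\mathbb E_\mu h\chi_e)^2\le\Sigma_{\rm Bell}\,\mathbb E_\mu h^2.$$

*Proof.* The two inequalities bound a linear map and its adjoint, so they are equivalent. The first is linear in $\mu$, so it suffices to treat a single $A$. For $B=\sum_ev_eP_eAP_e$, its left side is $\|B\|_2^2$. By (S5),
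$$\|B\|_2^2=\sum_ev_e[A,B]_e\le\|v\|\sqrt{\Sigma_{\rm Bell}}\,\|B\|_2.\qquad∎$$

**Lemma S4.** Let the errors $a_1,\dots,a_N$ have law $4^{-n}\varrho(a)$. In a $(k,q)$-scheme, condition on the whole record and on all errors except $a_t$. The law of $a_t$ is then proportional to $\varrho\,\nu$ for some $k$-spectrum $\nu$.

*Proof.* As a function of $a_t=a$, the probability of the record given the errors is $\|K(I\otimes P_a)\psi\|^2$. Here $K$ and $\psi$ do not depend on $a$, and $\psi$ has Schmidt rank at most $2^k$. Expanding the norm in a basis gives
$$\sum_i|\langle\phi_i|I\otimes P_a|\psi\rangle|^2=\sum_i\big|\operatorname{Tr}\big(P_a\operatorname{Tr}_{\rm anc}|\psi\rangle\langle\phi_i|\big)\big|^2 .$$
Each partial trace has its range in the system support of $\psi$, so it has rank at most $2^k$. Bayes' rule gives the claim. ∎

### C. Hypothesis testing

Let $\Lambda_{e,\lambda}$ be the channel with $\varrho=1+\lambda\chi_e$, where $|\lambda|\le1$. Let $\mathbb P_0$ and $\mathbb P_e$ be the laws of the record for $\lambda=0$ and $\lambda=3\varepsilon$. For $e\in E$, the event $|\hat\lambda(e)|\le\varepsilon$ has probability at least $1-\delta$ under $\mathbb P_0$ and at most $\delta$ under $\mathbb P_e$. The relative entropy, in nats, therefore satisfies
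$$D(\mathbb P_0\|\mathbb P_e)\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac16\ln\frac1\delta.\tag{S6}$$

## S2. Proof of Theorem 1

### A. Lower bound

Fix $e\in E$ and $\lambda=3\varepsilon\le1/2$. Let $M$ consist of the ancilla and the record, and write $\Lambda_s=\mathrm{id}_M\otimes\Lambda_{e,s}$. Let $\rho$ and $\tau$ be the states before a given query under the two hypotheses.

We have $\Lambda_0=\frac12\Lambda_{2\lambda}+\frac12\Lambda_{-2\lambda}$ and $\Lambda_\lambda=\frac12\Lambda_{2\lambda}+\frac12\Lambda_0$. Joint convexity gives
$$D(\Lambda_0\rho\|\Lambda_\lambda\tau)\le\tfrac12D(\Lambda_{2\lambda}\rho\|\Lambda_{2\lambda}\tau)+\tfrac12D(\Lambda_{-2\lambda}\rho\|\Lambda_0\tau).$$
Since $\Lambda_0\tau=\tau_M\otimes I/2^n$, the last divergence equals $D(\Lambda_{-2\lambda}\rho\|\Lambda_0\rho)+D(\rho_M\|\tau_M)$. By data processing,
$$D(\Lambda_0\rho\|\Lambda_\lambda\tau)\le D(\rho\|\tau)+\tfrac12D(\Lambda_{-2\lambda}\rho\|\Lambda_0\rho).\tag{S7}$$

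The increment involves only $\rho$, which does not depend on $e$. This state is a mixture of pure states $\psi$ of Schmidt rank at most $2^k$. Let $A^2$ be the system marginal of $\psi$, with $A\ge0$. We use the inequality $D(\sigma'\|\sigma)\le\ln\operatorname{Tr}(\sigma^{-1/2}\sigma'\sigma^{-1/2}\sigma')$ [11]. Evaluating it in a Schmidt basis gives
$$D(\Lambda_{-2\lambda}\psi\|\Lambda_0\psi)\le\ln\big(1+4\lambda^2[A,A]_e\big)\le4\lambda^2[A,A]_e.$$
By convexity and (S5), the increments in (S7) sum over $e\in E$ to at most $2\lambda^2\Sigma_{\rm col}$. Instruments cannot increase $D$. Thus $\sum_eD(\mathbb P_0\|\mathbb P_e)\le18\varepsilon^2N\Sigma_{\rm col}$, and (S6) proves part (a).

### B. Comparison of the exponents

Put $\gamma=2/p-1$. Taking $b=0$ and then $a=b$ in (2) gives
$$g_p(x)\ge1+x,\qquad 2^\gamma g_p(x)\ge1+3x.\tag{S8}$$
Also $g_1(x)=1+x$ and $g_2(x)=1+3x$. It follows that $\Sigma_{\rm Bell}\le\Sigma_{\rm col}\le2^{n+k}$, the last bound coming from $x=p=1$.

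Both minima in (1) can be restricted to $x\ge4^{-n/w}$. By compactness, $n^{-1}\log\Sigma_{\rm Bell}$ and $n^{-1}\log\Sigma_{\rm col}$ converge to the attained minima of
$$f(x)=R\log(1+3x)+(1-R)\log(1+x)-\omega\log x,$$
$$f(x,p)=\log g_p(x)+\gamma R-\omega\log x .$$
The function $f(x)$ is convex in $\log x$, with slope $\frac12+\frac R4-\omega$ at $x=1$.

If this slope is nonpositive, both minima equal $1+R$, so $\Delta=0$. Part (b) then follows from Theorem 3.

Suppose that the slope is positive. For $x<1$, one of the inequalities (S8) is strict. When $p=1$, it is the second. When $p>1$, it is the first, because a small $b$ gains order $b$ in (2) and costs only order $b^p$. Hence $f(x,p)>f(x)$ for $x<1$. At $x=1$ we have $f(1,p)\ge f(1)>\min_xf(x)$. Thus $\Delta>0$, which proves part (c).

For the rest of this section, assume that $\omega<\frac12+\frac R4$.

### C. A collective scheme

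For nonempty $T\subseteq\{0,1\}^m$, let $\Pi_T$ project onto the span of the basis states in $T$. Its Shor–Laflamme enumerator [12] is
$$W_j(T)=\frac1{|T|}\sum_{|e|=j}[\Pi_T,\Pi_T]_e .$$

We use the following result [7, Theorem 1.2]. For any $J$ effects on a finite-dimensional space, $O(\log J\,\log(J/\delta))$ copies of a state suffice to estimate all their expectations to error $1/4$, with probability at least $1-\delta$.

**Lemma S5.** Let $T\subseteq\{0,1\}^n$ satisfy $|T|\le2^k$ and $G:=W_u(T)/L_u>0$. Put $J=4^n/\varepsilon$. A $(k,q)$-scheme with non-adaptive probes learns all eigenvalues of weight $u$ with $O(G^{-1}\varepsilon^{-2}\log J\log(J/\delta))$ queries.

*Proof.* Let $U$ be a random qubit permutation followed by random single-qubit Cliffords, and let $\Pi=U\Pi_TU^\dagger$. Query the channel on the fresh probe $|T|^{-1/2}\sum_y|y\rangle\otimes\Pi|y\rangle$, which has Schmidt rank $|T|$. Store the output together with the label $U$.

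Given $U$, the observable $(\Pi P_e\Pi)^{\mathsf T}\otimes P_e$ has mean $\lambda(e)[\Pi,\Pi]_e/|T|$ and second moment $[\Pi,\Pi]_e/|T|$. The average of the latter over $U$ is $G\le1$. Dividing the observable by $G$ gives an unbiased estimator of variance at most $1/G$. On a block of $\lceil160/(G\varepsilon^2)\rceil$ outputs, its average is within $\varepsilon/4$ of $\lambda(e)$ with probability at least $0.9$.

For each $e$, and each $\xi$ in a grid of spacing $\varepsilon/2$ covering $[-1,1]$, consider the effect that this average is within $\varepsilon/2$ of $\xi$. Its expectation is at least $0.9$ for the grid point nearest to $\lambda(e)$. It is at most $0.1$ if $|\xi-\lambda(e)|>\varepsilon$. Apply [7] to these $O(J)$ effects, treating one block as one copy. For each $e$, output a grid point whose estimated expectation exceeds $1/2$. ∎

### D. Construction of the probes

Write $\Sigma_{\rm col}(u)$ for the quantity in (1) with $u$ in place of $w$.

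**Lemma S6.** Suppose that $k/n\to R$ and $u/n\to\upsilon\in(0,\frac12+\frac R4)$. There are sets $T_n\subseteq\{0,1\}^n$ with $|T_n|\le2^k$ and $W_u(T_n)\ge2^{-o(n)}\Sigma_{\rm col}(u)$.

*Proof.* Consider the triples $(s,j/m,\beta)$ for which some $T\subseteq\{0,1\}^m$ has $|T|\le2^{sm}$ and $W_j(T)\ge2^{\beta m}$. Their closure is convex, because $W_{j+j'}(T\times T')\ge W_j(T)W_{j'}(T')$. Let $F(s,\upsilon')$ be the largest $\beta$ with $(s,\upsilon',\beta)$ in this closure. The function $F$ is concave and nondecreasing in $s$.

A singleton has $W_j=\binom mj$, and every $T$ has $\sum_jW_j(T)=2^m|T|$. Thus $0\le F(s,\upsilon')\le1+s$. A subcube of dimension $\ell$ has $\sum_jW_jx^j=(1+3x)^\ell(1+x)^{m-\ell}$. The law of large numbers then gives $F(R,\frac12+\frac R4)=1+R$.

Take a supergradient $(\gamma,-\log x)$ of $F$ at the interior point $(R,\upsilon)$. The preceding facts force $\gamma\ge0$ and $x\le1$. Put $\Gamma=F(R,\upsilon)-\gamma R+\upsilon\log x$. The supergradient inequality says that $W_j(T)x^j\le2^{m\Gamma}|T|^\gamma$ for all $m,T,j$. Summing over $j$ gives
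$$\Phi_x(\Pi_T)\le(m+1)2^{m\Gamma}|T|^{1+\gamma}.\tag{S9}$$

Suppose that $\gamma\le1$, and let $p=2/(1+\gamma)$. Take $a,b$ attaining (2). Decompose $A=\operatorname{diag}(a,b)^{\otimes m}=\sum_{i=0}^m\alpha_i\Pi_{T_i}$ over the Hamming spheres $T_i$. Since $\|A\|_p=1$, we have $\alpha_i^2|T_i|^{1+\gamma}\le1$. The triangle inequality for $\sqrt{\Phi_x}$ and (S9) give
$$g_p(x)^m=\Phi_x(A)\le(m+1)^32^{m\Gamma}.$$
Letting $m\to\infty$ yields $\log g_p(x)\le\Gamma$. If instead $\gamma>1$, take $p=1$. Then (S9) for singletons gives $\log g_1(x)=\log(1+x)\le\Gamma$.

In both cases $\log g_p(x)+(2/p-1)R-\upsilon\log x\le F(R,\upsilon)$. Therefore $\Sigma_{\rm col}(u)\le2^{nF(R,\upsilon)+o(n)}$.

It remains to meet the exact size and weight. For small $\eta>0$, choose $m,T,j$ whose triple is within $\eta^2$ of $(R,\upsilon,F(R,\upsilon))$. Let $T_n$ be the product of $\ell=\lfloor(1-\eta)n/m\rfloor$ copies of $T$ with a singleton on the remaining qubits. For large $n$ we have $|T_n|\le2^k$ and $0\le u-\ell j\le n-\ell m$. Hence $W_u(T_n)\ge W_j(T)^\ell$. Let $\eta$ tend to zero slowly. ∎

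### E. Sample complexity

We check that the largest weight is the most costly. Write $L_u/\Sigma_{\rm col}(u)=\max_xb_u(x)H(x)$, where
$$b_u(x)=\frac{L_ux^u}{(1+3x)^n},\qquad H(x)=\max_p\,2^{-(2/p-1)k}\Big(\frac{1+3x}{g_p(x)}\Big)^n\ge1 .$$
The function $H$ is nondecreasing, because $a^2+b^2+4ab\le3(a^2+b^2)$.

For large $n$, put $x_0=w/(3(n-w))\le1$. The binomial distribution $b_\cdot(x_0)$ has mode $w$, so $b_w(x_0)\ge1/(n+1)$. Let $u\le w$. For $x\ge x_0$ we have $b_u(x)\le b_w(x)$. For $x\le x_0$ we have $b_u(x)H(x)\le H(x_0)$. Therefore
$$\max\{1,\ L_u/\Sigma_{\rm col}(u)\}\le(n+1)L_w/\Sigma_{\rm col}\le(n+1)N_{\rm col}.\tag{S10}$$

Choose the best $T$ for each $u\le w$. We claim that $L_u/W_u(T)\le2^{o(n)}N_{\rm col}$ uniformly in $u$. It suffices to check this along subsequences on which $u/n$ converges. If the limit is positive, use Lemma S6 and (S10). If it is zero, use (S10) and a singleton, for which $L_u/W_u=3^u=2^{o(n)}$.

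Applying Lemma S5 to each $u$, with failure probability $\delta/n$, proves part (b). ∎

## S3. Proof of Theorem 2

### A. Reducing the number of parameters

Positivity of the channel limits how many eigenvalues can vary independently by $\varepsilon$. We therefore pass to a subset of $E$, using Maurey's sampling argument as in compressed sensing [13]. Below, $C$ denotes absolute constants.

**Lemma S7.** For every integer $1\le m\le V$ there is a set $E'\subseteq E$ of size $m$ for which Lemma S3 holds with $E'$ in place of $E$, and with
$$\Sigma'=Cn\big(m/N_{\rm Bell}+n^2\big)$$
in place of $\Sigma_{\rm Bell}$.

*Proof.* Let $y(e)=\mathbb E_\mu h\chi_e$, where $\mu$ is a $k$-spectrum and $\mathbb E_\mu h^2\le1$. Then $\sum_{e\in E}y(e)^2\le\Sigma_{\rm Bell}$. Since $\mathbb E_\mu|h|\le1$, the function $y$ is a convex combination of $0$ and the functions $e\mapsto\pm\chi_e(a)$.

Fix $\tau=2^{-j}$ with $1\le j\le n$. Sample $O(n/\tau^2)$ terms of this combination. By Hoeffding's inequality and a union bound, some sample average $\tilde y$ satisfies $\|\tilde y-y\|_\infty\le\tau/4$. The set $Y=\{e\in E:|\tilde y(e)|>\tau/2\}$ contains every $e\in E$ with $|y(e)|>\tau$. Also $|y|>\tau/4$ on $Y$, so $|Y|\le16\Sigma_{\rm Bell}/\tau^2$. As $\mu$ and $h$ vary, only $\exp(O(n^2/\tau^2))$ sets $Y$ occur.

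Choose $E'$ uniformly among the $m$-subsets of $E$. The Chernoff bound for sampling without replacement gives $\Pr(|E'\cap Y|\ge t)\le2^{-t}\exp(m|Y|/V)$. By a union bound, some $E'$ satisfies
$$|E'\cap Y|\le C(m/N_{\rm Bell}+n^2)/\tau^2$$
for all $j$ and all these sets $Y$. Each of the $n$ levels $\tau<|y|\le2\tau$ then contributes at most $4C(m/N_{\rm Bell}+n^2)$ to $\sum_{e\in E'}y(e)^2$. The terms with $|y|\le2^{-n}$ contribute at most one. This proves the second inequality of Lemma S3 on $E'$, and hence the first. ∎

### B. Bound on the Fisher information

Fix $E'$ and a constant $\Sigma'$ for which Lemma S3 holds on $E'$. For $\theta\in\mathbb R^{E'}$, put $\varrho=1+\sum_e\theta_e\chi_e$. Call $\theta$ *admissible* if $\frac12\le\varrho\le\frac32$ everywhere. The corresponding channel has $\lambda(e)=\theta_e$ on $E'$. Let $\mathcal I(\theta)$ be the Fisher information matrix of the record.

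Bounding its trace is a standard approach to estimation under communication constraints [14]. Conditioning on the past to obtain an information budget is related to the streaming argument of [15].

**Lemma S8.** For every $(k,q)$-scheme and every admissible $\theta$,
$$\operatorname{Tr}\mathcal I(\theta)\le C(n+q)\,N\,\Sigma'\log^2(2N).$$

*Proof.* By padding with queries on fresh product states, assume that $N=2^d$. The score of one error is $s(a)=(\chi_e(a)/\varrho(a))_{e\in E'}$, and it has mean zero. The score of the record $o$ is $\mathbb E[\sum_ts(a_t)\mid o]$.

**Step 1: moving a posterior costs information.** Let $\mu$ be the law of $a_t$ given the whole record and all other errors. By Lemma S4, $\mu=\varrho\nu/Z$ for a $k$-spectrum $\nu$, with $Z\ge\frac12$. Hence
$$\mathbb E_\mu\langle v,s\rangle^2\le4\Sigma'\|v\|^2\quad\text{for all }v.\tag{S11}$$
This bound is linear in $\mu$, so it also holds after conditioning on any subset of those variables. It implies $\|\mathbb E_\mu s\|^2\le4\Sigma'$.

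Suppose that $\mu$ and $\mu'$ both satisfy (S11). Factor $\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})(\sqrt\mu+\sqrt{\mu'})$. By Cauchy–Schwarz,
$$|\langle v,\mathbb E_\mu s-\mathbb E_{\mu'}s\rangle|\le\|\sqrt\mu-\sqrt{\mu'}\|\cdot4\sqrt{\Sigma'}\,\|v\| .$$
Since $\|\sqrt\mu-\sqrt{\mu'}\|^2\le D(\mu\|\mu')$, we obtain
$$\|\mathbb E_\mu s-\mathbb E_{\mu'}s\|^2\le16\,\Sigma'\,D(\mu\|\mu').\tag{S12}$$

**Step 2: a dyadic decomposition.** For $j\ge t$, put
$$M_{t,j}=\mathbb E[s(a_t)\mid o_{\le j},a_{<t}].$$
The score of the record equals $\mathbb E[\sum_tM_{t,N}\mid o]$. Thus $\operatorname{Tr}\mathcal I\le\mathbb E\|\sum_tM_{t,N}\|^2$.

For a dyadic interval $B=(i,j]$ of length at least two, with midpoint $h$, define
$$\Xi_B=\sum_{i<t\le h}(M_{t,j}-M_{t,h}).$$
Follow the dyadic intervals containing a fixed $t$, from smallest to largest. Their right endpoint moves from $h$ to $j$ exactly when $t$ lies in the left half. The sums therefore telescope:
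$$\sum_tM_{t,N}=\sum_tM_{t,t}+\sum_B\Xi_B.\tag{S13}$$

**Step 3: the information crossing a midpoint.** By Cauchy–Schwarz, (S12) and the chain rule for mutual information,
$$\begin{aligned}\mathbb E\|\Xi_B\|^2&\le8|B|\Sigma'\sum_{i<t\le h}I(a_t;o_{(h,j]}\mid o_{\le h},a_{<t})\\
&=8|B|\Sigma'\,I(a_{(i,h]};o_{(h,j]}\mid o_{\le h},a_{\le i}).\end{aligned}$$
Fix $o_{\le h}$ and $a_{\le i}$. The errors $a_{(i,h]}$ then label an ensemble of states on $n+q$ qubits. Later errors are independent of the past, so $o_{(h,j]}$ is the outcome of a fixed measurement on this ensemble. Holevo's bound limits the mutual information to $(n+q)\ln2$. Hence
$$\mathbb E\|\Xi_B\|^2\le8|B|(n+q)\Sigma'.$$

**Step 4: orthogonality.** The vector $\Xi_B$ is a function of $(o_{\le j},a_{\le j})$. By the tower property, it has mean zero given $(o_{\le i},a_{\le i})$. Distinct intervals of equal length thus give orthogonal terms in $L^2$. Each of the $d$ lengths contributes a term to (S13) of squared norm at most $8N(n+q)\Sigma'$.

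Likewise, $M_{t,t}$ has mean zero given $(o_{<t},a_{<t})$, so $\mathbb E\|\sum_tM_{t,t}\|^2\le4N\Sigma'$. The triangle inequality gives $\operatorname{Tr}\mathcal I\le8(d+1)^2N(n+q)\Sigma'$. ∎

### C. Bound on sample complexity

Let $m=\min\{V,\lfloor1/(400n\varepsilon^2)\rfloor\}$. If $m=0$, part (a) follows from $N\ge1$ for small enough $c$. Otherwise $\varepsilon\le1/20$. If $m=V$, take $E'=E$ and $\Sigma'=\Sigma_{\rm Bell}$. If $m<V$, take them from Lemma S7.

Draw $\theta$ uniformly from $[-2\varepsilon,2\varepsilon]^{E'}$ and fix $e\in E'$. By Hoeffding's inequality,
$$\Pr\Big[\max_a\Big|\sum_{e'\ne e}\theta_{e'}\chi_{e'}(a)\Big|>\frac14\Big]\le2\cdot4^n\exp\Big(-\frac1{128m\varepsilon^2}\Big)\le\frac12 .$$
Outside this event, the whole segment obtained by varying $\theta_e$ is admissible.

Along that segment, $\Pr[\hat\lambda(e)>0]$ rises from at most $1/3$ to at least $2/3$. Its derivative is at most $\sqrt{\mathcal I_{ee}}$ in modulus, by Cauchy–Schwarz. The average of $\mathcal I_{ee}$ over the segment is therefore at least $1/(144\varepsilon^2)$. Averaging over the other coordinates and summing over $e$, we find an admissible $\theta$ with
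$$\operatorname{Tr}\mathcal I(\theta)\ge\frac m{288\,\varepsilon^2}.$$

Lemma S8 now gives $N\log^2(2N)\ge m/(C(n+q)\Sigma'\varepsilon^2)$. If $m=V$, then $m/\Sigma'=N_{\rm Bell}$. Otherwise $m\ge1/(800n\varepsilon^2)$, and
$$\frac m{\Sigma'}\ge\frac1{Cn}\min\Big\{N_{\rm Bell},\frac1{n^3\varepsilon^2}\Big\}.$$
This proves part (a).

### D. Bounded depth

Let $\lambda=3\varepsilon$. Consider a round of $\ell\le r$ queries, conditional on the earlier record. The likelihood ratio of its outcomes under $\mathbb P_e$ and $\mathbb P_0$ is
$$\mathcal L_e=1+\sum_{S\ne\emptyset}\lambda^{|S|}\,\mathbb E_0\Big[\chi_e\Big(\sum_{t\in S}a_t\Big)\,\Big|\,\text{record through this round}\Big],$$
where $S$ ranges over subsets of the round.

Apply Lemma S4 to the scheme stopped after this round, conditioning on all errors except one in $S$. By closure under translation and mixing, each sum $\sum_{t\in S}a_t$ has a $k$-spectrum as its conditional law. Lemma S3 with $h=1$ and the triangle inequality give
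$$\sum_{e\in E}(\mathcal L_e-1)^2\le\big((1+\lambda)^\ell-1\big)^2\Sigma_{\rm Bell}\le\ell^2\lambda^2\exp(2\ell\lambda)\,\Sigma_{\rm Bell}.$$

We also have $\mathbb E_0\mathcal L_e=1$ and $\mathcal L_e\ge(1-\lambda)^\ell\ge\exp(-2\ell\lambda)$. Use $-\ln z\le1-z+(z-1)^2/z$ and the chain rule over rounds to obtain
$$\sum_{e\in E}D(\mathbb P_0\|\mathbb P_e)\le Nr\lambda^2\exp(4r\lambda)\,\Sigma_{\rm Bell}.$$
Together with (S6), this proves part (b). ∎

## S4. Proof of Theorem 3

Partition the system at random into sets of sizes $k$, $m$ and $n-k-m$, with $m$ chosen below.

- On the first set, prepare Bell pairs with the ancilla.
- On the second, choose uniformly among $2^m+1$ stabilizer groups that cover all $m$-qubit strings [16], as in [2].
- On the third set, $\mathcal T$, choose an independent uniform Pauli axis for each qubit.

Prepare the resulting stabilizer state, query the channel, and measure the syndrome. This reveals $\chi_e(a)$ whenever $P_e$ is the system part of a stabilizer element. A string of weight $u$ is covered in this way with probability at least
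$$\pi(u)=2^{-m-1}\,\mathbb E\,3^{-|\operatorname{supp}(e)\cap\mathcal T|}.$$
This is nonincreasing in $u$. By symmetry, $2^{m+1}L_w\pi(w)$ is the coefficient of $x^w$ in $(1+3x)^{k+m}(1+x)^{n-k-m}$.

After weighting by powers of $x$ and normalizing, these coefficients form the law of a sum of $n$ independent Bernoulli variables. If such a sum has an integer mean, that mean is a mode [17], and so has probability at least $1/(n+1)$. There are three cases.

1. If $w\le n/2+k/4$, take $m=0$ and choose $x\le1$ so that the mean is $w$. Then $L_w\pi(w)\ge\Sigma_{\rm Bell}/(2n+2)$.
2. If $n/2+k/4<w\le3n/4$, take $m=4w-2n-k$. The mean at $x=1$ is $w$, so $L_w\pi(w)\ge2^{n+k}/(2n+2)$.
3. If $w>3n/4$, take $m=n-k$. Then $\pi(w)=2^{k-n-1}$ and $V\ge\max_uL_u\ge4^n/(n+1)$.

Since $L_w\le V$ and $\Sigma_{\rm Bell}\le2^{n+k}$, each case gives $1/\pi(w)\le(2n+2)N_{\rm Bell}$.

Estimate $\lambda(e)$ by averaging $\chi_e(a)$ over the queries that cover $e$. The Chernoff and Hoeffding bounds, with a union bound over $E$, show that $O(\pi(w)^{-1}\varepsilon^{-2}\log(V/\delta))$ queries suffice. ∎

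## S5. Proof of Corollary 1

Part (a) combines Theorems 1, 2(a) and 3. In the stated range, the minimum in Theorem 2(a) is $N_{\rm Bell}$, and all logarithmic factors are polynomial in $n$.

For sufficiency in part (b), take $m=0$ in Sec. S4. Jensen's inequality gives $\pi(w)\ge\frac12\,3^{-w(n-k)/n}$.

For necessity, replace $w$ by $\min\{w,\lfloor n/2\rfloor\}$, which only makes the task easier. The second inequality in (S5) and Cauchy–Schwarz give $\sum_{e\in E}[A,A]_e\le\sqrt{V\Sigma_{\rm Bell}}$. Using this in Sec. S2 A shows that every $(k,q)$-scheme needs $\Omega(\sqrt{N_{\rm Bell}})$ queries.

Put $b=1+2k/n$. By the arithmetic–geometric mean inequality, $(1+3x)^k(1+x)^{n-k}\le(1+bx)^n$. Taking $x=w/(b(n-w))\le1$ gives $\Sigma_{\rm Bell}\le(n+1)b^w\binom nw$. Therefore
$$N_{\rm Bell}\ge\frac{(3/b)^w}{n+1}\ge\frac1{n+1}\exp\Big(\frac{2w(n-k)}{3n}\Big),$$
and polynomial sample complexity forces $w(n-k)=O(n\log n)$. ∎
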